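# HCQ: Hyperplane-Codebook Quantization with Worst-Case Pruning Guarantees for Point-to-Hyperplane Distances

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quantization-based solvers for point-to-hyperplane nearest neighbor search (P2HNNS) scan short codes and fetch the points that the codes fail to prune. The main theorem of MQH, by Lu, Ishikawa and Xiao, says that each true neighbor survives with probability $1-\epsilon$. Neither it nor the additive error bounds of later quantizers limit the fraction $\beta$ of points fetched.

We show that $\beta$ can be prescribed for every dataset. For any $n$ points in $\mathbb R^d$, codes of $O(d\log(d/\beta))$ bits and a shared codebook of $O(d^3/\beta)$ full-precision hyperplanes give the exact top-$k$ set for every hyperplane and every $k$, with zero error and at most $\beta n$ fetches. For $B$-bit integer data and queries, a failure probability $\epsilon$ per query allows codes of $O(d\log(\Lambda/\beta))$ bits, where $\Lambda=B+\log(nd/(\beta\epsilon))$. For $n$ large enough to absorb the codebook, $B\ge\log 4n$ and $\beta\le1/16$, the first length is asymptotically optimal among deterministic shortlist filters. The second is optimal among randomized ones if also $\beta\le\Lambda^{-\Omega(1)}$.

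These results bound storage and data access. Decoding takes $O(d^3)$ operations per point, and the offline constructions are not polynomial-time. For the second code we also give a polynomial-time online construction with a bounded number of re-encodings.

## 1 INTRODUCTION

Finding the data points closest to a hyperplane is a basic step in margin-based active learning and clustering [10, 12]. Let $\mathcal D$ consist of $n$ points in $\mathbb R^d$, with repetitions allowed. A query hyperplane $H$ is the zero set of $h(z)=\langle q,z\rangle-b$, where $q\ne0$. Up to a common factor, the distance from $x$ to $H$ is

$$s_H(x)=|h(x)|. \tag{1}$$

The *top-$k$ set* consists of the identifiers of the $k$ points with smallest $s_H$, with ties broken by identifier.

MQH [16] searches for this set using multi-level quantization codes and hash values of residual vectors. It *fetches* a point, meaning that it reads the original vector, only if the codes fail to prune it. Theorem 1 of [16] has two parts. In one mode, each true neighbor is found with probability at least $1-\epsilon$. In the other, an approximate neighbor is found, with a data-dependent ratio and under a condition on the quantized values.

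A filter that prunes nothing also has perfect recall, so such a theorem needs a companion bound on the *passing ratio* $\beta$, the fraction of points fetched. In [16], $\beta$ is estimated only under an isotropic model of the residuals. Later work gives optimal additive error bounds [8, 9] and recall guarantees for the whole answer [15]. These do not bound $\beta$ either: if all distances differ by less than the error bar, every point passes.

We therefore ask whether short codes can guarantee both correctness and a prescribed $\beta$, with no assumption on gaps or distributions. They can, if the codebook consists of hyperplanes and each point is described by its position relative to a few of them. We call this Hyperplane-Codebook Quantization (HCQ). Our contributions are as follows.

(1) In Sec. 3, we construct deterministic codes of $O(d\log(d/\beta))$ bits for arbitrary real data, using $O(d^3/\beta)$ full-precision codewords. They give the exact top-$k$ set with at most $\beta n$ fetches for all queries simultaneously (Theorem 1(1)). The error probability and the approximation ratio of [16] both disappear.

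(2) In Sec. 4, we construct randomized codes for $B$-bit integer data and queries. They use $O(\log(\Lambda/\beta))$ bits per dimension and give the same conclusion with probability $1-\epsilon$ per query (Theorem 1(2)). Their codebook can be learned online in polynomial time, with $O(d\Lambda/\beta)$ re-encodings (Theorem 2).

(3) In Sec. 6, we prove lower bounds that allow the whole dataset to be encoded jointly. For filters that output a shortlist, they match (1), and match (2) when $\beta\le\Lambda^{-\Omega(1)}$. This needs $\beta\le 1/16$, $B\ge\log 4n$ and sufficiently large $n$.

We do not claim a running-time improvement, and our constants are large. Sec. 2 reviews earlier work, and Sec. 5 gives the algorithms, the main theorem and the costs. Throughout, $0<\beta\le1/2$, $0<\epsilon<1$, and $\log$ has base two.

**Table 1: Notation**

| Notation | Meaning |
|---|---|
| $\beta,\ \epsilon$ | Passing ratio and failure probability |
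| $B$ | Bit length of integer inputs |
| $\Lambda$ | $B+\log(nd/(\beta\epsilon))$ |
| $\mathcal T$ | Finite set of test functions |
| $P_{\ell,\sigma},\ Z_x$ | Pivots and cell of a point $x$ |
| $r_\ell(g)$ | Residual of the function $g$ after level $\ell$ |
| $I_x=[l_x,u_x]$ | Decoded interval for $s_H(x)$ |

## 2 RELATED WORK

### 2.1 P2HNNS and Quantization with Guarantees

Hyperplane hashing was introduced in [12] and extended to non-normalized data in [10]. Distance-sensitive hashing [2] finds a nearly orthogonal unit vector in sublinear time, with a fixed additive error. Ball trees [11] give exact answers but may inspect every point.

RaBitQ and its multi-bit extension [8, 9] attain the optimal asymptotic trade-off between code length and additive inner-product error [1]. Building on RaBitQ, Loh and Lee [15] give per-query recall guarantees, including exact top-$k$ search with a prescribed failure probability. Their formula for the passing ratio depends on the residual scale and the search radius. Our bound depends on neither.

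### 2.2 Geometric Partitions and Committee Selection

The closest worst-case results are geometric. In fixed dimension, Matoušek [17] partitions a dataset among $r$ simplices, of which any hyperplane crosses $O(r^{1-1/d})$. Obtaining passing ratio $\beta$ this way takes about $\beta^{-d}$ explicit simplices, which is useless once $\beta^{-d}>n$. Our codebook has size $O(d^3/\beta)$.

For a fixed distribution of queries, cuttings give cells with $O(d\log(d/\beta))$-bit descriptions, each crossed by a random query with probability at most $\beta$. See Ezra et al. [7] and the container lemma of Braverman et al. [5]. We obtain the same description length with a guarantee for every query.

Our deterministic cells are prisms of the kind used in vertical decomposition [7], and the reduction to a finite test set follows [17]. The new step is to choose the prism walls by successive *stable committees*, in the sense of Jiang, Munagala and Wang [13], with the data points as voters.

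Our randomized code uses the local ellipsoids and log-determinant potential of interior-point methods [18], together with spectral sparsification [4]. Adding hard queries to an index until none remains is an idea used by Larsen and Williams [14].

## 3 MULTI-LEVEL ELIMINATION OF QUERY HYPERPLANES

An affine function *cuts* a set if it takes both a positive and a negative value on it. In this section we enclose each $x\in\mathcal D$ in a cell $Z_x$ with a short description, so that no affine function cuts many cells.

We first reduce to finitely many functions. Let $\mathcal D'=\mathcal D\cup\{0,e_1,\dots,e_d\}$. For every $d$ affinely independent points of $\mathcal D'$, fix a nonzero affine function vanishing on them. Let $\mathcal T$ consist of these functions and their negatives.

**Lemma 1.** *Every affine function $g$ is a nonnegative combination of at most $d+1$ members of $\mathcal T$, each of which is nonnegative at every data point where $g$ is nonnegative.*

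*Proof.* Consider the affine functions $f$ such that, for all $y\in\mathcal D'$, we have $f(y)\ge0$ if $g(y)\ge0$ and $f(y)\le0$ otherwise. They form a polyhedral cone containing $g$, in a space of dimension $d+1$. The cone contains no line because $\mathcal D'$ affinely spans $\mathbb R^d$, so it is generated by its extreme rays. Each extreme ray has $d$ linearly independent tight constraints, and is therefore generated by a member of $\mathcal T$. Carathéodory's theorem for cones finishes the proof. □

The next lemma is a form of the committee theorem of [13], which builds on [6]. We include their argument, specialized to our setting.

**Lemma 2.** *Suppose each $x\in\mathcal D$ has a cost function $f_x:\mathcal T\to[0,\infty]$. Write $f_x(A)=\min_{a\in A}f_x(a)$, with $f_x(\emptyset)=\infty$. For every $K\ge1$ there is $A\subseteq\mathcal T$ with $|A|\le16K$ such that, for each $g\in\mathcal T$, at most $n/K$ points satisfy $f_x(g)<f_x(A)$.*

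*Proof.* Fix a set $X$ of data points and an integer $m\ge0$. Consider the zero-sum game in which one player picks $A$ with $|A|\le m$ and the other picks $g$. The payoff is the number of $x\in X$ with $f_x(g)<f_x(A)$.

Against a distribution of $g$, form $A$ from $m$ independent draws of that distribution. Among $m+1$ independent draws at most one is the strict minimum of $f_x$, so the expected payoff is at most $|X|/(m+1)$. By the minimax theorem, there is a distribution of $A$ with

$$\sum_{x\in X}\Pr_A[f_x(g)<f_x(A)]\le\frac{|X|}{m+1}\qquad\text{for every }g\in\mathcal T. \tag{2}$$

Let $\theta_x$ be the largest value with $\Pr_A[f_x(A)\ge\theta_x]\ge1/4$. Then $\Pr_A[f_x(A)>\theta_x]<1/4$. Hence some outcome $A^*$ has $f_x(A^*)\le\theta_x$ for at least three quarters of $X$. Call those points *served*. A served point with $f_x(g)<f_x(A^*)$ contributes at least $1/4$ to (2), so there are at most $4|X|/(m+1)$ such points.

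Apply this in rounds $j=0,1,\dots$ to the points not yet served, with $m=\lceil8K/2^j\rceil-1$. Round $j$ has at most $n4^{-j}$ points, so the process ends. The union of the chosen sets has size at most $\sum_j8K/2^j=16K$. For each $g$, the number of points that strictly prefer $g$ to this union is at most $\sum_j4n4^{-j}2^j/(8K)=n/K$. □

**Pivots and residuals.** There are $d$ levels, and level $\ell$ eliminates the variable $z_\ell$. For each sign $\sigma\in\{+,-\}$, a point $x$ may have a *pivot*

$$P_{\ell,\sigma}(z)=\sigma z_\ell+(\text{an affine function of }z_{\ell+1},\dots,z_d),\qquad P_{\ell,\sigma}(x)\ge0 .$$

We suppress the dependence on $x$. For an affine function $g$, put $r_0(g)=g$. If $a$ is the coefficient of $z_\ell$ in $r_{\ell-1}(g)$, put

$$r_\ell(g)=\begin{cases}r_{\ell-1}(g),&a=0,\\ r_{\ell-1}(g)-|a|\,P_{\ell,\operatorname{sign}a},&a\ne0.\end{cases} \tag{3}$$

If the required pivot is absent, this residual and all later ones are undefined. A defined residual $r_\ell(g)$ involves only $z_{\ell+1},\dots,z_d$.

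Call $g$ *alive after level $\ell$* if $r_\ell(g)$ is defined and $r_\ell(g)(x)\ge0$. If both pivots of level $j$ exist, define the *width* $W_j=P_{j,+}+P_{j,-}$. It involves only $z_{j+1},\dots,z_d$ and is nonnegative at $x$, so it is alive after level $j$.

**Choosing the pivots.** Suppose all levels before $\ell$ are complete. For each sign $\sigma$, and with $a$ as above, define

$$f_x(g)=\begin{cases}r_{\ell-1}(g)(x)/|a|,&g\text{ is alive after level }\ell-1\text{ and }\sigma a>0,\\ \infty,&\text{otherwise.}\end{cases}$$

Apply Lemma 2 to these costs on $\mathcal T$. This gives a sub-codebook $A_{\ell,\sigma}$ shared by all points.

Each point selects a function $p$ of least cost among $A_{\ell,\sigma}$ and its own widths $W_j$, $j<\ell$. If no option has finite cost, the pivot is absent. Otherwise $P_{\ell,\sigma}$ is $r_{\ell-1}(p)$ divided by the absolute value of its $z_\ell$-coefficient. Thus $P_{\ell,\sigma}(x)=f_x(p)\ge0$.

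The code of $x$ lists its $2d$ selections, and has $2d\lceil\log(16K+d)\rceil$ bits. Its cell, which contains $x$, is

$$Z_x=\{z:\ P_{\ell,\sigma}(z)\ge0\text{ for all pivots of }x\}.$$

**Lemma 3.** *Every width $W_j$ is alive after level $d$. Every affine function cuts $Z_x$ for at most $4d(d+1)n/K$ points $x$.*

*Proof.* Let $g$ be alive after level $\ell-1$. If $a=0$, it stays alive. Otherwise let $\sigma=\operatorname{sign}a$. If some option of $x$ costs at most $f_x(g)$, then the pivot exists and

$$r_\ell(g)(x)=|a|\bigl(f_x(g)-P_{\ell,\sigma}(x)\bigr)\ge0 .$$

A width is itself an option, so it always stays alive. A function $g\in\mathcal T$ can die at this step only if $f_x(g)<f_x(A_{\ell,\sigma})$. By Lemma 2, this happens for at most $n/K$ points for each pair $(\ell,\sigma)$.

If $g$ is alive after level $d$, then (3) writes $g$ as the nonnegative constant $r_d(g)$ plus a nonnegative combination of pivots. Hence $g\ge0$ on $Z_x$. So for $g\in\mathcal T$, at most $2dn/K$ points satisfy $g(x)\ge0>\inf_{Z_x}g$.

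By Lemma 1, the corresponding count for an arbitrary affine $g$ is at most $2d(d+1)n/K$. Applying this to $g$ and to $-g$ proves the claim. □

The widths ensure that the same elimination also optimizes over the cell.

**Lemma 4.** *For every affine $g$, the value $\inf_{Z_x}g$ equals $r_d(g)$ if this is defined, and is $-\infty$ otherwise. It can be computed from the code and the codebook in $O(d^3)$ arithmetic operations.*

*Proof.* Let $Z^{(\ell)}$ be the set of $(z_{\ell+1},\dots,z_d)$ satisfying the pivot inequalities of the levels after $\ell$. It contains the projection of $x$, so it is nonempty.

By Lemma 3 and (3), a width $W_\ell$ is a nonnegative constant plus a nonnegative combination of pivots of later levels. Thus $W_\ell\ge0$ on $Z^{(\ell)}$. Over every point of $Z^{(\ell)}$, the values of $z_\ell$ allowed by level $\ell$ therefore form a nonempty interval. This also holds if a pivot is absent.

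When $a\neq0$, the minimum of $r_{\ell-1}(g)$ on this interval is attained where $P_{\ell,\operatorname{sign}a}$ vanishes, and equals $r_\ell(g)$. If that pivot is absent, the infimum is $-\infty$. When $a=0$, the function equals $r_\ell(g)$ throughout the interval. Induction on $\ell$ gives the formula.

The decoder recovers the pivots in level order, without knowing $x$. Each of the $2d$ pivots, and then $g$, needs at most $d$ applications of (3), each costing $O(d)$ operations. □

## 4 RANDOMIZED QUANTIZATION ON A HYPERPLANE CODEBOOK

Sec. 6 shows that zero error forces $\Omega(\log d)$ bits per dimension. We now avoid this term by allowing a failure probability, as [16] does.

In this section the data are *$B$-bit*, meaning that their coordinates are integers of absolute value at most $2^B$, where $B\ge1$ is an integer. An affine function $g$ is *admissible* if its coefficients are integers and its gradient satisfies $\|\nabla g\|_\infty\le2^B$.

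Let $\rho_x(g)$ be the least number among $1,2,4,\dots$ that is at least $|g(x)|$. The codebook is a list $A$ of admissible functions, initially $z_1,\dots,z_d$. Define

$$G_x=\sum_{a\in A}\frac{\nabla a\,\nabla a^{\top}}{\rho_x(a)^2},\qquad v_x(g)=\nabla g^{\top}G_x^{-1}\nabla g . \tag{4}$$

The initial functions ensure that $G_x\succeq4^{-B}I$. Informally, $v_x(g)$ is the squared uncertainty in $g(x)$ when each $a(x)$ is known to constant relative precision.

Call $x$ *loose* for $g$ if $v_x(g)>\rho_x(g)^2$. Call $g$ *heavy* if it is admissible and more than $\beta n/4$ points are loose for it. Set

$$\tau=\left\lceil2+\frac8\beta\Bigl(4B+\log\frac{8d^2}\beta\Bigr)\right\rceil=O(\Lambda/\beta).$$

**Lemma 5.** *If only currently heavy functions are appended to $A$, then $|A|\le\tau d$ at all times. Every $a\in A$ satisfies $|a(z)|\le3d4^B$ on $[-2^B,2^B]^d$.*

*Proof.* For admissible $g$ we have $v_x(g)\le d16^B$. A heavy function has a loose point $x$, where $|g(x)|<\sqrt d\,4^B$. Its value changes by at most $2d4^B$ across the cube. This proves the second claim, which is immediate for the initial functions.

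Appending $g$ multiplies $\det G_x$ by $1+v_x(g)/\rho_x(g)^2$. Appending a heavy function therefore increases $\sum_x\log\det G_x$ by at least $\beta n/4$. When $|A|=td$, we have $4^{-B}I\preceq G_x\preceq td^24^BI$, and the lower bound also holds initially. Hence

$$(t-1)d\cdot\frac{\beta n}4\le nd\,(\log t+2\log d+4B).$$

Substituting $\log t\le\beta t/8+\log(8/\beta)$ gives $t\le\tau$. □

Storing a value for every codeword would be too expensive, so each point keeps only $O(d)$ of them. We use the following case of the theorem of Batson, Spielman and Srivastava [4]. For any $w_1,\dots,w_m\in\mathbb R^N$, there are weights $s_j\ge0$, at most $4N$ of them nonzero, such that

$$\sum_jw_jw_j^\top\preceq\sum_js_jw_jw_j^\top\preceq9\sum_jw_jw_j^\top . \tag{5}$$

The weights can be found in polynomially many arithmetic operations. The next lemma is a subset-selection bound of a known type [3], which we derive from (5).

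**Lemma 6.** *Fix $x$, suppose $|A|\le\tau d$, and put $y_a=\nabla a/\rho_x(a)$. There is a sublist $S_x\subseteq A$ with $|S_x|\le8d$ such that*

$$\widetilde G_x:=\sum_{a\in S_x}y_ay_a^\top\succeq G_x/(9\tau).$$

*Proof.* Split $A$ into $d$ classes of size at most $\tau$. For $a$ in class $i$, let $w_a=(y_a,e_i)\in\mathbb R^{2d}$. Apply (5), and let $S_x$ be the support of the weights. The last $d$ diagonal entries show that each class has total weight at most $9\tau$, so every $s_a\le9\tau$. The upper-left block then gives $G_x\preceq\sum_as_ay_ay_a^\top\preceq9\tau\widetilde G_x$. □

**Encoding.** Let $J=\lceil12\sqrt{\tau\ln(2n/\epsilon)}\rceil$. The code of $x$ contains $S_x$ and, for each $a\in S_x$, the exponent $\log\rho_x(a)$ and an integer

$$Y_a=J\,a(x)/\rho_x(a)+\xi_a .$$

Here $Y_a$ is obtained by unbiased random rounding to an adjacent integer. The errors $\xi_a$ are independent, have mean zero, and each lies in an interval of length one.

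The set $S_x$ takes $O(d\log\tau)$ bits if we store the gaps between its positions in $A$. Each exponent takes $O(\log\Lambda)$ bits by Lemma 5, and $|Y_a|\le J$. The code therefore has $O(d\log(\Lambda/\beta))$ bits.

**Decoding.** For an admissible query $h(z)=\langle q,z\rangle-b$, compute $\lambda_a=y_a^\top\widetilde G_x^{-1}q$ for $a\in S_x$. Then compute

$$\hat h_x=\sum_{a\in S_x}\lambda_a\Bigl(\frac{Y_a}J-\frac{a(0)}{\rho_x(a)}\Bigr)-b,\qquad \eta_x=\frac1J\sqrt{\tfrac12\,q^\top\widetilde G_x^{-1}q\,\ln(2n/\epsilon)} .$$

Let $l_x$ and $u_x$ be the least and greatest absolute values of the integers in $[\hat h_x-\eta_x,\hat h_x+\eta_x]$. If there are no such integers, set both to zero. Call $I_x=[l_x,u_x]$ *proper* if $l_x<u_x$.

**Lemma 7.** *Fix a codebook as in Lemma 5 and an admissible query $h$. With probability at least $1-\epsilon$, both of the following hold.*

*(i) Every $I_x$ contains $s_H(x)$.*

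*(ii) For every integer $w\ge0$ such that neither $h-w$ nor $h+w$ is heavy, at most $\beta n/2$ proper intervals contain $w$.*

*Proof.* We have $\sum_a\lambda_ay_a=q$ and $\sum_a\lambda_a^2=q^\top\widetilde G_x^{-1}q$. Thus $\hat h_x-h(x)=\sum_a\lambda_a\xi_a/J$, and Hoeffding's inequality gives

$$\Pr\bigl[|\hat h_x-h(x)|>\eta_x\bigr]\le2\exp\Bigl(-\frac{2J^2\eta_x^2}{\sum_a\lambda_a^2}\Bigr)=\frac\epsilon n .$$

Assume that none of these $n$ events occurs. Since $h(x)$ is an integer, (i) follows.

Lemma 6 and the choice of $J$ give $4\eta_x<\sqrt{v_x(h)}$. Suppose $I_x$ is proper and contains $w$. Then $2\eta_x\ge1$, and one of $\pm w$ lies within $\eta_x$ of $\hat h_x$. So one of the functions $g=h\mp w$ has $|g(x)|\le2\eta_x$. Since $g$ and $h$ have the same gradient,

$$\rho_x(g)\le\max\{1,2|g(x)|\}\le4\eta_x<\sqrt{v_x(g)} .$$

Thus $x$ is loose for $h-w$ or for $h+w$. Each of these has at most $\beta n/4$ loose points, which proves (ii). □

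**A toy example.** Take the points $(t_i,t_i+i)$, $1\le i\le n$, where the $t_i$ are scattered integers much larger than $n$. Let $h=z_2-z_1$. Additive error bars prune nothing until they shrink to about $n$. With the initial codebook, every point is loose for $h$. Once $h$ is appended, a point can store its value $i$ with a short exponent and mantissa, and no point is loose for $h$. Lemma 5 shows that $\tau d$ such repairs suffice for all admissible queries together.

## 5 DISCUSSION

### 5.1 Implementation and Algorithm

The two constructions share one query algorithm. Mode D is the deterministic construction, and mode R is the randomized one. Arithmetic is exact.

> **Algorithm 1: Indexing**
>
> *Mode D.* Set $K=32d(d+1)/\beta$. For $\ell=1,\dots,d$ and both signs $\sigma$, choose $A_{\ell,\sigma}$ and record each point's selection, as in Sec. 3.
>
> *Mode R.* Append heavy functions to $A$ until none exists. Encode each point as in Sec. 4.

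> **Algorithm 2: Query phase**
>
> 1. Decode $I_x=[l_x,u_x]$ for every $x$. In mode D, take $l_x=\inf_{Z_x}|h|$ and $u_x=\sup_{Z_x}|h|$, applying Lemma 4 to $\pm h$. In mode R, use Sec. 4.
> 2. Let $L$ be the $k$-th smallest $l_x$, and let $U$ be the $k$-th smallest $u_x$.
> 3. Fetch the points of $Q=\{x:\ l_x<u_x,\ l_x\le U,\ u_x\ge L\}$.
> 4. Give $x$ the key $s_H(x)$ if $x\in Q$, and the key $l_x$ otherwise.
> 5. Return the identifiers of the $k$ smallest keys, breaking ties by identifier.

We regard the intervals as closed subsets of $[0,\infty]$, so $U=\infty$ is allowed.

**Lemma 8.** *If $s_H(x)\in I_x$ for all $x$, then Algorithm 2 returns the top-$k$ set. If each of $L$ and $U$ lies in at most $p$ proper intervals, then $|Q|\le2p$.*

*Proof.* The $k$-th smallest distance $w$ satisfies $L\le w\le U$. For $x\notin Q$, either its key equals its distance, or $l_x>U$, or $u_x<L$. So every key is below, equal to or above $w$ exactly when the corresponding distance is. The output is therefore correct.

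If $L=U$, every interval of $Q$ contains $L$, and $|Q|\le p$. Otherwise let $N_0$ count the intervals contained in $(L,U)$, and let $N_2$ count those containing both $L$ and $U$.

At least $k$ intervals have $l_x\le L$, and all but $N_2$ of them have $u_x<U$. The $N_0$ inner intervals are different from these and also have $u_x<U$. At most $k-1$ intervals have $u_x<U$, so $k-N_2+N_0\le k-1$. Every interval of $Q$ contains $L$ or $U$, or lies inside $(L,U)$. Hence $|Q|\le2p-N_2+N_0\le2p$. □

We can now state the main result.

**Theorem 1.** *Let $\mathcal D$ be any $n$ points in $\mathbb R^d$, and let $0<\beta\le1/2$.*

*(1) In mode D, each code has at most $2d(\log(d^2/\beta)+12)$ bits, and the codebook has $O(d^3/\beta)$ full-precision hyperplanes. For every hyperplane and every $1\le k\le n$, Algorithm 2 returns the exact top-$k$ set and fetches at most $\beta n$ points.*

*(2) Suppose the data are $B$-bit. In mode R, each code has $O(d\log(\Lambda/\beta))$ bits, and the codebook has $O(d\Lambda/\beta)$ hyperplanes. For each fixed admissible query, with probability at least $1-\epsilon$, Algorithm 2 returns the exact top-$k$ set and fetches at most $\beta n$ points, for every $k$.*

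*Proof.* (1) The codebook has at most $32dK$ members, and $16K+d\le1025d^2/\beta$. This gives the size bounds. The intervals are valid because $x\in Z_x$.

Suppose $l_x<w'<u_x$. Then $Z_x$ has a point with $|h|<w'$ and a point with $|h|>w'$. Hence $h-w'$ or $h+w'$ cuts $Z_x$. By Lemma 3, any given $w'$ is interior to at most $8d(d+1)n/K=\beta n/4$ intervals.

Fix a finite $w$. For sufficiently small $\delta>0$, every proper interval containing $w$ has $w-\delta$ or $w+\delta$ in its interior. All intervals containing $\infty$ have a common large number in their interiors. So each $w\in[0,\infty]$ lies in at most $\beta n/2$ proper intervals, and Lemma 8 applies.

(2) By Lemma 5, indexing ends with at most $\tau d$ codewords and no heavy function. The code length was computed in Sec. 4. Since $L$ and $U$ are integers, Lemma 7 supplies both hypotheses of Lemma 8 with $p=\beta n/2$. The event in Lemma 7 does not depend on $k$. □

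Part (1) also covers queries chosen after inspecting the index or earlier answers, as in active learning. In both parts, all fetches are issued in one round.

### 5.2 Complexity Analysis

A query takes $O(nd^3)$ arithmetic operations in either mode, which is more than a linear scan. Algorithm 1 is not polynomial-time either. Mode D works with up to about $n^d$ test functions, and mode R searches $2^{O(dB)}$ functions for a heavy one. The savings are in the amount of data read.

On $B$-bit data, a mode-D codeword can be stored as a sign and its $d$ defining points. The codebook then takes $O(d^5B/\beta)$ bits. By Lemma 5, the mode-R codebook takes $O(d^2\Lambda^2/\beta)$ bits. Thus the entire index has size

$$\begin{aligned}&O(nd\log(d/\beta))&&\text{in mode D, if }n\ge d^4B/\beta,\\ &O(nd\log(\Lambda/\beta))&&\text{in mode R, if }n\ge d\Lambda^2/\beta.\end{aligned} \tag{6}$$

The following bounds also charge the query for reading the codebook.

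**Corollary 1.** *(1) Any $n\ge4d^4$ real points have an index of $O(nd\log n)$ bits, containing no real numbers, from which every top-$k$ set can be found with $O(d^2\sqrt n)$ fetches.*

*(2) For $B$-bit data, take $\beta=1/(2B)$ and suppose $n\ge d\Lambda^3$. With probability at least $1-\epsilon$, a fixed admissible query is answered exactly after reading $O(nd\log\Lambda)$ bits in total. A linear scan reads $\Theta(ndB)$ bits.*

*Proof.* For (1), use mode D with $\beta=d^2/\sqrt n$. Store each of the $O(d\sqrt n)$ codewords as a sign and the identifiers of its $d$ defining points. Fetch these points before running Algorithm 2.

For (2), the codes take $O(nd\log\Lambda)$ bits. The codebook and the fetched points each take $O(nd)$ bits. □

### 5.3 Handling Updates

In mode D, a new point can be encoded with the existing codebook. Its cell still contains it, so answers remain exact. Each insertion raises the parameter $p$ of Lemma 8 by at most one, and deletions do not raise it. After $t$ insertions into an index built on $n$ points, a query fetches at most $\beta n+2t$ points.

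In mode R, updating the codebook removes the exponential preprocessing for a fixed dataset. Start with $A=(z_1,\dots,z_d)$, and use $\epsilon/(\tau d)$ in place of $\epsilon$. Whenever a query has $|Q|>\beta n$, scan the data and test the four functions $h\pm L$ and $h\pm U$. If any is heavy, append one heavy function and re-encode all points with fresh randomness.

**Theorem 2.** *On $B$-bit data, this procedure has the size bounds of Theorem 1(2). Initialization and each query take $\mathrm{poly}(n,d,\Lambda,1/\beta)$ arithmetic operations. For any sequence of admissible queries fixed in advance, there are at most $\tau d=O(d\Lambda/\beta)$ re-encodings in total. Each query, with probability at least $1-\epsilon$, is answered exactly and either fetches at most $\beta n$ points or causes a re-encoding.*

*Proof.* Replacing $\epsilon$ changes $\Lambda$ by at most a constant factor. Testing a given function for heaviness and computing the sets of Lemma 6 take polynomially many operations. By Lemma 5, there are at most $\tau d$ encodings, including the first.

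Fix a query in the sequence. Condition on the history before any one encoding, which fixes its codebook. That encoding violates Lemma 7 for our query with probability at most $\epsilon/(\tau d)$. By a union bound, with probability at least $1-\epsilon$ none of the encodings does.

On this event the answer is exact. If $|Q|>\beta n$, Lemmas 7 and 8 imply that one of the four tested functions is heavy, so a re-encoding occurs. □

## 6 LOWER BOUNDS

An *$m$-bit $\beta$-filter* encodes the whole dataset as a string of $m$ bits. From this string and the query $(H,k)$, it produces a shortlist of at most $k+\beta n$ identifiers. Computation is unrestricted, and a random seed independent of the data is free.

HCQ is such a filter. Its shortlist consists of $Q$ and the first $k$ other points in key order, truncated if the failure event makes it too long.

**Theorem 3.** *Let $\beta\le1/16$, $n\ge\max\{2d^2,1/\beta\}$ and $B\ge\log4n$. Consider schemes that work for all $B$-bit datasets of $n$ points and all admissible queries.*

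*(1) Fix any finite $c\ge1$. Suppose that for $k=1$, with probability at least $3/4$, the shortlist of an $m$-bit $\beta$-filter contains a point within $c$ times the minimum distance. Then $m\ge\frac{nd}2\log\frac1{8\beta}$.*

*(2) If the shortlist of a deterministic $m$-bit $\beta$-filter contains the top-$k$ set for every $k$, then $m\ge\frac{nd}4\log\frac d{900}-1$.*

*(3) Suppose a deterministic algorithm with an $m$-bit index finds every top-$k$ set using at most $\beta n$ adaptive fetches. If $R=\lfloor1/(2\beta d)\rfloor\ge1$, then $m\ge\frac{nd}2\log R-dR\log(n+1)$.*

*Proof.* (1) Draw all coordinates $x_{ij}$ independently and uniformly from $\{1,\dots,4n\}$. Let $Y$ consist of the index and the seed. Let $E_{ij}$ be the set of $b\in\{1,\dots,4n\}$ for which point $i$ is shortlisted on the query $z_j=b$. It is determined by $Y$. The numbers $p_{ij}=\mathbb E|E_{ij}|/(4n)$ satisfy $\sum_ip_{ij}\le1+\beta n\le2\beta n$.

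With probability at least $3/4$, no other point has $j$-th coordinate $x_{ij}$. Point $i$ is then the only valid answer to the query $z_j=x_{ij}$. So the event $x_{ij}\in E_{ij}$ has probability at least $9/16>1/2$. If $x_{ij}$ and $Y$ were independent, its probability would be $p_{ij}$. The data-processing inequality therefore bounds the mutual information:

$$\mathrm I(x_{ij};Y)\ge\tfrac12\log(1/p_{ij})-1 .$$

The coordinates are independent, so $m\ge\mathrm I(\mathcal D;Y)\ge\sum_{i,j}\mathrm I(x_{ij};Y)$. Convexity of $\log(1/p)$ gives the claim.

(2) Put $\gamma=2(m+1)/(nd)$, and suppose the claim fails. Then $2^{-\gamma}\sqrt d\ge30$, and in particular $d\ge900$.

Draw the points independently and uniformly from $\{-d,\dots,d\}^d$, and let $\Sigma=\frac1n\sum_ix_ix_i^\top$. We have $\mathbb E\Sigma\preceq d^2I$ and

$$\mathbb E\|\Sigma-\mathbb E\Sigma\|_F^2\le\mathbb E\|x_1\|^4/n\le d^6/n\le d^4/2 .$$

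By Markov's inequality, at least half of all datasets satisfy $\Sigma\preceq2d^2I$. Call them *regular*. For a regular dataset and any unit vector $q$, fewer than $n/8$ points have $\langle q,x\rangle>4d$.

Let $\tilde q$ be $dq$ rounded to the nearest integer vector. Use the admissible query $\langle\tilde q,z\rangle=d^3$ with $k=\lceil n/8\rceil$. It ranks the points by decreasing $\langle\tilde q,x\rangle$. Every point satisfies $|\langle\tilde q/d-q,x\rangle|\le d/2$. So if $\langle q,x_i\rangle>5d$, every point ranked no later than $x_i$ has $\langle q,x\rangle>4d$. In a regular dataset, $i$ then belongs to the top-$k$ set.

By pigeonhole, some family $F$ of at least $2^{-m-1}(2d+1)^{nd}$ regular datasets shares one index. Let $X_i$ be the set of values that $x_i$ takes in $F$. Since $\prod_i|X_i|\ge|F|$, at least $n/2$ indices satisfy $|X_i|\ge(2^{-\gamma}(2d+1))^d$. Fix such an $i$, and let $\phi_i(q)=\max_{x\in X_i}\langle q,x\rangle$.

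Now take $q$ uniform on the unit sphere. Urysohn's inequality states that every convex body $C$ satisfies

$$\mathbb E\max_{z\in C}\langle q,z\rangle\ge(\operatorname{vol}C/\omega_d)^{1/d},$$

where $\omega_d\le(5/\sqrt d)^d$ is the volume of the unit ball. The body $\operatorname{conv}X_i+[-\frac12,\frac12]^d$ has volume at least $|X_i|$. Hence

$$\mathbb E\phi_i\ge\tfrac25\,2^{-\gamma}d\sqrt d-\tfrac12\sqrt d\ge11d .$$

The Poincaré inequality on the sphere bounds the variance of a $\kappa$-Lipschitz function by $\kappa^2/(d-1)$. Here $\kappa=d\sqrt d$, so $\operatorname{Var}\phi_i\le2d^2$. Chebyshev's inequality gives $\Pr[\phi_i>5d]\ge17/18$.

Whenever $\phi_i(q)>5d$, point $i$ is in the top-$k$ set of some dataset in $F$. It must then be in the shortlist, which is common to all of $F$. The expected shortlist size is therefore at least $17n/36>3n/8+1\ge k+\beta n$, a contradiction.

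(3) Consider all $R^{nd}$ datasets with coordinates in $\{1,\dots,R\}$. For each $j\le d$ and $t\le R$, record the number $k_{jt}$ of points with $j$-th coordinate at most $t$. Run the query $z_j=0$ with $k=k_{jt}$ whenever $k_{jt}>0$. The answers determine the dataset, and all these queries together fetch at most $dR\beta n\le n/2$ points.

The runs can be replayed from the index, the counts, and the fetched vectors listed in order of first access. Padding this list to length $\lfloor n/2\rfloor$ gives $R^{nd}\le2^m(n+1)^{dR}R^{nd/2}$, as claimed. □

Under the hypotheses of Theorem 3 and of (6), the optimal size of a deterministic exact $\beta$-filter is therefore

$$\Theta\bigl(nd\log(d/\beta)\bigr)\text{ bits}.$$

If also $\epsilon\le1/4$ and $\beta\le\Lambda^{-\Omega(1)}$, the optimal size of a randomized one is $\Theta(nd\log(1/\beta))$ bits. In that range, allowing any multiplicative approximation saves at most a constant factor. Part (3) shows that, for large $n$ and $\beta\le(4d)^{-2}$, adaptive fetching also saves at most a constant factor over mode D.

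## 7 CONCLUSION

HCQ strengthens the per-neighbor guarantee of MQH to exact recovery of the whole top-$k$ set, with a prescribed worst-case passing ratio. The deterministic code works for all real data and queries, and the randomized code works for bounded integer inputs. Both lengths are optimal up to constant factors for shortlist filters in the ranges given in Sec. 6.

Two questions remain open. Can decoding take $O(d)$ operations per point? Do $O(d)$ bits per point suffice at arbitrary precision when $\beta$ and $\epsilon$ are constants?
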